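# Penalization with tolerance: The exact stability condition for step controls of the heat equation

Claude

*Autonomous unpublished manuscript*

**Summary.** A penalized and discretized optimization problem is known to converge if the discretization parameter $k$ and the penalty parameter $r$ satisfy some stability condition $k\ge\varkappa(r)$. The weakest such condition is determined for the minimal-norm null control of the Dirichlet heat equation in a smooth bounded domain, with a nonzero initial state and an open, non-dense control region. Only the control is discretized, by step functions of time. For any choice of $k$ steps, convergence requires $k-\log_2\log\log r\to+\infty$, and for suitable nodes this divergence may be arbitrarily slow. For equidistant nodes on $[0,T]$ with $k^{-1}\log_2\log\log r\to\vartheta\in(0,1)$, the controls converge to a wrong limit, namely the optimal control for the horizon $(1-\vartheta)T$. These facts follow from a criterion and a limit formula valid for arbitrary sets of nodes.

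**Keywords:** penalty functions, stability condition, minimizing filter, heat equation, null controllability, sampled-data controls.

**AMS Classification:** 49M25, 93B05, 93C57, 35K05.

## 1. MOTIVATION AND DEFINITIONS

T. Roubíček [9; Theorem 4.3] proved that the infimum and the minimizing filter of a problem with tolerance can be approximated by simultaneous penalization and discretization, provided $k\ge\varkappa(r)$ for some function $\varkappa$; cf. also [10]. Under Hölder and approximation hypotheses one may take a power of $r$ for $\varkappa$ [9; Example 4.1]. Under a qualification of the Slater type no condition is needed [9; Theorem 4.4]. We ask how far the condition can be weakened for a classical problem without any Slater point, the steering of the heat equation to zero.

There are three things to be found: a necessary and sufficient condition for convergence, the limit when this condition is violated, and the smallest $\varkappa$ that any placement of the time nodes can achieve. Roughly speaking, the answer is that the last
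$$L(r)=\log_2\log\log r$$
steps are lost, because the state must be almost at rest before they begin.

Penalization of this problem is known as the penalized Hilbert uniqueness method; see F. Boyer [1]. Bounded controls with a terminal error exponentially small in a negative power of the mesh parameters were obtained by Boyer, Hubert and Le Rousseau [2] and recently by Lü and Wang [7]. Those papers discretize the equation as well, which we do not.

Closest to our setting are the following works. Wang, Yang and Zhang [11] proved approximate null controllability by step controls. Phung, Wang and Xu [8] reached the accuracy $\varepsilon$ by one impulse at the cost $\exp(C\sqrt{\log(1/\varepsilon)})$. Burq and Moyano [3] reached zero exactly by infinitely many impulses whose spacings decrease at most geometrically, even on thin control sets. For step controls we obtain two-sided cost estimates for every number of steps, and a necessary and sufficient condition on an infinite set of nodes (Theorems 4.2 and 4.3). Our upper estimates adapt the iteration of Lebeau and Robbiano [5]. The main contribution is the matching lower estimate, which shows that no step control can be essentially faster than this iteration.

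Let $\Omega\subset R^d$ be a bounded connected open set with a smooth boundary. Let $\omega\subset\Omega$ be open and nonempty with $\Omega\setminus\bar\omega\ne\emptyset$, and let $T>0$. We denote by $\Delta$ the Dirichlet Laplacian in $H=L^2(\Omega)$, and by $\|\cdot\|_G$ the norm of the restriction to $G\subset\Omega$. Functions on $\omega$ are extended by zero. A control $x\in X=L^2(0,T;L^2(\omega))$ and an initial state $z_0\in H$ produce the state
$$z(t)=e^{t\Delta}z_0+\int_0^te^{(t-s)\Delta}x(s)\,ds.$$
Put $f(x)=\|x\|^2$ and $g(x)=z(T)$. In the notation of [9], with $\gg$ induced by the norm of $H$, our problem reads
$$(\boldsymbol P)\quad\begin{cases}\text{minimize } f(x)\text{ on }X\text{ with tolerance }>\\ \text{subject to } g(x)\text{ meets }\{0\}\text{ with tolerance }\gg.\end{cases}$$
This means that $\inf(\boldsymbol P)=\sup_{\varepsilon>0}\inf\{f(x);\ \|g(x)\|\le\varepsilon\}$, and that the minimizing filter $\mathscr M(\boldsymbol P)$ is generated by the sets
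$$\{x\in X;\ f(x)\le\inf(\boldsymbol P)+\varepsilon,\ \|g(x)\|\le\varepsilon\},\qquad\varepsilon>0.\tag{1.1}$$
A sequence is minimizing if it lies eventually in each of these sets.

A *set of nodes* is a closed set $\Theta\subset[0,T]$ containing $0$ and $T$; it need not be finite. The components of $[0,T]\setminus\Theta$ are its *steps*, and $|\Theta|$ is the length of the longest step (zero if there is none). Fix an integer $p\ge0$. Let $X^\Theta$ be the closed subspace of controls that are, on every step, polynomials in $t$ of degree at most $p$. Step controls correspond to $p=0$. The approximate problem is
$$(\boldsymbol P_r^\Theta)\qquad\text{minimize } f_r(x)=f(x)+r\|g(x)\|^2\text{ on }X^\Theta\text{ with tolerance }>.$$
It has a unique minimizer. The filter $\mathscr M_X(\boldsymbol P_r^\Theta)$ on $X$ is generated by the sets $\{x\in X^\Theta;\ f_r(x)\le\inf(\boldsymbol P_r^\Theta)+\varepsilon\}$, $\varepsilon>0$. For increasing sets of nodes with a dense union, the hypotheses of [9; Theorem 4.3] are satisfied.

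Throughout the paper we assume that
$$z_0\ne0,\quad\text{and, if }p\ge1,\quad\|z_0\|_{\Omega\setminus\bar\omega}\ne0.\tag{1.2}$$

We use two published results [5, 6]. Let $\Pi_\mu$ be the spectral projector of $-\Delta$ corresponding to $[0,\mu]$. First, for every nonempty open $G\subset\Omega$ there is $C_0\ge1$ such that
$$\|\Pi_\mu v\|\le C_0e^{C_0\sqrt\mu}\|\Pi_\mu v\|_G\qquad(v\in H,\ \mu\ge0).\tag{1.3}$$
Second, for every $t>0$ there is $C_t$ such that
$$\|e^{t\Delta}v\|^2\le C_t^2\int_0^t\|e^{s\Delta}v\|_\omega^2\,ds\qquad(v\in H).\tag{1.4}$$
Equivalently, every $y\in H$ can be steered to zero in time $t$ by a control of norm at most $C_t\|y\|$.

For $t\in(0,T]$, let $x^t$ be the control of least norm with $z(t)=0$; it vanishes on $(t,T)$. Put $V(t)=\|x^t\|^2$ and $V(0)=+\infty$. The following properties are standard.

**Proposition 1.1.**

(i) *We have $\inf(\boldsymbol P)=V(T)$, and every minimizing sequence converges to $x^T$ in norm.*

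(ii) *The control $x^T$ is not a polynomial on any interval, and its state is analytic on $(0,T)$.*

(iii) *The function $V$ is left continuous on $(0,T]$, and $V(t)>V(T)$ for $t<T$.*

**Proof.** If $x_i$ is bounded and $g(x_i)\to0$, every weak cluster point satisfies $g(x)=0$. Weak lower semicontinuity of the norm and uniqueness of $x^T$ give (i).

The control $x^T$ is orthogonal to the kernel of the linear part of $g$. Hence it is a limit of functions $s\mapsto(e^{(T-s)\Delta}v_n)|_\omega$. By (1.4), $e^{(T-t)\Delta}v_n$ converges to some $v^t$ for each $t<T$, and $x^T(s)=(e^{(t-s)\Delta}v^t)|_\omega$ for $s<t$. Thus $x^T$ extends holomorphically to $\operatorname{Re}s<T$ and tends to zero as $s\to-\infty$. Since $e^{T\Delta}z_0\ne0$, it is not zero, so it is not a polynomial on any interval. Its state is analytic because
$$z(t)=e^{t\Delta}z_0+t\int_0^1e^{t(1-s)\Delta}x^T(ts)\,ds.$$

In particular $x^T\ne x^t$ for $0<t<T$, which gives $V(t)>V(T)$. Finally, $V$ is nonincreasing. If $z$ is the state of $x^t$, then $x^t(\cdot+\eta)$ steers $z(\eta)$ to zero in time $t-\eta$. The difference $z_0-z(\eta)$ can be steered to zero in time $t/2$ at a cost that vanishes as $\eta\searrow0$. Adding the two controls proves left continuity. □

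## 2. EFFECTIVE HORIZON OF A SCHEME

By a *scheme* we mean a sequence $\{(\Theta_i,r_i)\}$ of sets of nodes and numbers $r_i\ge3$ with $r_i\to\infty$. We write $(\boldsymbol P_i)$ for $(\boldsymbol P_{r_i}^{\Theta_i})$ and $x_i$ for its minimizer.

Counting the steps will not be enough, since an extremely short step is of no use. Their number and their lengths enter through the following quantity.

**Definition 2.1.** *For $t\in[0,T]$ and $r\ge3$ put*
$$S(\Theta,r;t)=\inf\Big\{2^{-n}\log\log r+\sum_{j=1}^n2^{-j}\log\frac T{s_j-s_{j-1}}\Big\},\tag{2.1}$$
*where the infimum is taken over all $n\ge0$ and all chains $t\le s_0<\dots<s_n$ in $\Theta$. For a scheme, put $S_i(t)=S(\Theta_i,r_i;t)$. The scheme has the effective horizon $T^*\in[0,T]$ if $\{S_i(t)\}$ is bounded for each $t<T^*$ and tends to $+\infty$ for each $t>T^*$.*

All terms in (2.1) are nonnegative, and $S$ is nondecreasing in $t$ and in $r$. The sum has the form of the Brjuno sums from the theory of small divisors. As there, it comes from a quadratic recursion. If at most $n$ steps of a finite set $\Theta$ lie in $[t,T]$, then
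$$S(\Theta,r;t)\ge2^{L(r)-n}.\tag{2.2}$$

**Proposition 2.1.** *Every scheme has a subsequence with an effective horizon.*

**Proof.** Choose a subsequence along which $S_i(t)$ converges in $[0,+\infty]$ whenever $t/T$ is rational. By monotonicity, we may take for $T^*$ the supremum of those $t$ for which the limit is finite, or $T^*=0$ if there are none. □

**Proposition 2.2.** *Let $\Theta_i$ have $k_i$ equal steps, $k_i\to\infty$, and $L(r_i)/k_i\to\vartheta\in[0,+\infty]$. Then the effective horizon is $T^*=T\max(1-\vartheta,0)$.*

**Proof.** For $t>T^*$ use (2.2) with $n\le k_i(1-t/T)$. For $t<T^*$ fix $0<\eta<T^*-t$. Let $s_0$ be the first node in $[t,T]$, and let $s_j-s_{j-1}$ be the least multiple of $T/k_i$ that is at least $\eta2^{-j}$. For large $i$, the chain with $n=\lceil L(r_i)\rceil$ fits into $[t,T]$, because $s_n\le t+\eta+(n+1)T/k_i$. Hence $S_i(t)\le1+\sum_{j\ge1}2^{-j}\log(2^jT/\eta)$. □

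## 3. CONVERGENCE OF THE INFIMA AND THE MINIMIZING FILTERS

Statements (a) and (b) below are the two conclusions of [9; Theorem 4.3], taken along a scheme. The inclusion in (b) means that each set (1.1) belongs to $\mathscr M_X(\boldsymbol P_i)$ for all large $i$. The nodes may depend on $z_0$ and need not be nested.

**Theorem 3.1.** *Let $p\ge0$ and let* (1.2) *hold. For every scheme the following statements are equivalent:*

(a) $\inf(\boldsymbol P_i)\to\inf(\boldsymbol P)$,

(b) $\mathscr M(\boldsymbol P)\subset\operatorname{Lim\,inf}_{i\to\infty}\mathscr M_X(\boldsymbol P_i)$,

(c) *$|\Theta_i|\to0$, and $\{S_i(t)\}$ is bounded for every $t<T$.*

Condition (c) does not involve $\Omega$, $\omega$, $z_0$ or $p$. In particular, raising the degree of the polynomials does not relax it. For step controls we can also say what is computed when the boundedness in (c) fails.

**Theorem 3.2.** *Let $p=0$, $z_0\ne0$ and $|\Theta_i|\to0$, and let the scheme have the effective horizon $T^*$. Then*
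$$\inf(\boldsymbol P_i)\to V(T^*).$$
*If $T^*>0$, then also $x_i\to x^{T^*}$ in the norm of $X$.*

By Proposition 2.1, this describes all cluster values of the infima for step controls with $|\Theta_i|\to0$. The theorems of this and the next section are proved in Sec. 5. Together with Propositions 1.1 and 2.2, the two theorems above give:

**Corollary 3.1.** *Let $p=0$ and $z_0\ne0$, and let $\Theta_i$ have $k_i\to\infty$ equal steps. Each of* (a) *and* (b) *holds if and only if $\log\log\log r_i=o(k_i)$. If $L(r_i)/k_i\to\vartheta\in(0,1)$, then $x_i\to x^{(1-\vartheta)T}$, which satisfies the constraint but is not optimal for $(\boldsymbol P)$. If $L(r_i)/k_i\to\vartheta\ge1$, then $\inf(\boldsymbol P_i)\to+\infty$.*

Thus bounded infima, vanishing constraint violation and strong convergence of the controls, even taken together, do not certify that the right problem is being solved.

## 4. THE LEAST NUMBER OF TIME STEPS

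Unequal steps do better than equal ones. The next theorem says exactly how much better.

**Theorem 4.1.** *Let $p\ge0$ and let* (1.2) *hold.*

(i) *If $\Theta_i$ is finite with $k_i$ steps and the scheme satisfies* (a) *or* (b), *then*
$$k_i-\log_2\log\log r_i\to+\infty.$$

(ii) *Let $\psi(r)\to+\infty$ as $r\to\infty$. There are finite sets of nodes $\Theta^1\subset\Theta^2\subset\cdots$, depending only on $T$ and $\psi$, such that $\Theta^k$ has $k$ steps and* (a), (b) *hold for every scheme $\{(\Theta^{k_i},r_i)\}$ with*
$$k_i\ge\log_2\log\log r_i+\psi(r_i).$$

So $\varkappa=\lceil L+\psi\rceil$ can be achieved however slowly $\psi$ diverges, whereas $\varkappa=\lceil L\rceil+\text{const.}$ can never be achieved.

If the nodes are kept fixed, each additional step replaces the logarithm of the infimum by its square root, up to constants.

**Theorem 4.2.** *Let $p=0$ and $z_0\ne0$, and let $\Theta$ be finite with $k\ge1$ steps. There are $c,C>0$, independent of $r$, such that for all large $r$*
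$$c(\log r)^{2^{1-k}}\le\log\inf(\boldsymbol P_r^\Theta)\le C(\log r)^{2^{1-k}}.$$

The last theorem concerns the constraint taken without tolerance.

**Theorem 4.3.** *Let $p\ge0$, let* (1.2) *hold, and let $\Theta$ be any set of nodes. There is $x\in X^\Theta$ with $g(x)=0$ if and only if $\Theta$ contains a sequence $s_0<s_1<\cdots$ such that*
$$\sum_{j=1}^\infty2^{-j}\log\frac T{s_j-s_{j-1}}<+\infty.\tag{4.1}$$

## 5. PROPAGATION OF SMALLNESS ALONG THE NODES

The proofs rest on two opposite estimates. Going forward, a step of length $\delta$ can improve an accuracy $e^{-a}$ to $e^{-c\delta a^2}$. Going backward, an accuracy $e^{-b}$ at the end of a step forces the accuracy $e^{-c\sqrt{b/\delta}}$ at its beginning, when measured away from $\omega$. We start with the backward estimate.

Fix an open ball $G$ with $\bar G\subset\Omega\setminus\bar\omega$, and put $q=p+1$. Unless stated otherwise, constants depend only on $\Omega,\omega,G,T,p$. We take $C_0$ such that (1.3) holds for both $G$ and $\omega$. Splitting $e^{s\Delta}v$ by $\Pi_\mu$, we obtain from (1.3)
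$$\|e^{s\Delta}v\|\le2C_0e^{C_0\sqrt\mu}\big(\|e^{s\Delta}v\|_G+e^{-s\mu}\|v\|\big).\tag{5.1}$$
We also use the spectral bound $\|\Delta^je^{s\Delta}\|\le j!\,s^{-j}$ and the following classical estimate, derived by Kannai's formula [4].

**Lemma 5.1.** *There are $c_0\in(0,1]$ and $C$ such that*
$$\|\Delta^je^{s\Delta}v\|_G\le C^{j+1}(j!)^2e^{-c_0/s}\|v\|\qquad(v\in L^2(\omega),\ s>0,\ j\ge0).$$

**Proof.** For $\operatorname{Re}\zeta>0$,
$$e^{\zeta\Delta}v=(4\pi\zeta)^{-1/2}\int_Re^{-y^2/(4\zeta)}\cos(y\sqrt{-\Delta})v\,dy.$$
By the finite speed of propagation for the wave equation, the integrand vanishes on $G$ when $|y|<\rho=\operatorname{dist}(G,\omega)$. On the circle $|\zeta-s|=s/2$ we have $|\zeta|\ge s/2$ and $\operatorname{Re}(1/\zeta)\ge2/(3s)$. Hence $\|e^{\zeta\Delta}v\|_G\le Ce^{-\rho^2/(12s)}\|v\|$ there. Cauchy's formula for the $j$-th derivative contributes the factor $j!(2/s)^j$. Take $c_0=\min(1,\rho^2/24)$ and use $s^{-j}e^{-c_0/s}\le j!\,c_0^{-j}$. □

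Consequently, for every control, $t\mapsto z(t)|_G$ is infinitely differentiable on $(0,T]$ with values in $L^2(G)$. Its $j$-th derivative is the $j$-th power of the distributional Laplacian applied to $z(t)|_G$. We denote the $q$-th derivative by $u$, so that
$$u(t)=(\Delta^qe^{t\Delta}z_0)|_G+\int_0^t\big(\Delta^qe^{(t-s)\Delta}x(s)\big)|_G\,ds.\tag{5.2}$$

**Lemma 5.2.** *There are $c\in(0,\frac12]$, $K\ge2$ and $b_0\ge1$ with the following property. Let $\|z_0\|+\|x\|\le1$, $b\ge b_0$ and $0\le\alpha<\beta\le\tau\le T$. Let $x$ be a polynomial of degree at most $p$ on $(\alpha,\beta)$, and let*
$$\beta-\alpha\ge K/b,\qquad\tau-\beta\le2/b,\qquad\|u(\tau)\|_G\le e^{-b}.$$
*Put $b'=c\sqrt{b/(\beta-\alpha)}$. Then*
$$\|e^{T\Delta}z^{(q)}(t)\|\le e^{-cb}\quad\text{for }t\in(\alpha,\beta),\tag{5.3}$$
$$\|u(t)\|_G\le e^{-b'}\quad\text{for }t\in[\alpha,\beta],\ t\ge1/b'.\tag{5.4}$$

**Proof.** The number $b_0$ is chosen last, and all estimates are meant for $b\ge b_0$. Put $\delta=\beta-\alpha$, and let $\xi$ be the polynomial that equals $x$ on $(\alpha,\beta)$. By scaling and equivalence of norms on polynomials,
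$$\|\xi^{(l)}(t)\|\le C\delta^{-l-1/2}\le Cb^q\qquad(t\in[\alpha,\beta],\ 0\le l\le p).$$
Continue the control by $\xi$ to all times after $\beta$, and let $w$ be the $q$-th derivative of the resulting state on $(\alpha,+\infty)$. Differentiating the Duhamel formula $q$ times and using $\xi^{(q)}=0$, we get
$$w(t+s)=\Delta^qe^{s\Delta}z(t)+\sum_{l=0}^p\Delta^{p-l}e^{s\Delta}\xi^{(l)}(t)\qquad(t\in[\alpha,\beta],\ s>0).\tag{5.5}$$
Thus $w$ solves the uncontrolled heat equation, $w=z^{(q)}$ on $(\alpha,\beta)$, and
$$\|w(\alpha+s)\|\le Cb^q(1+s^{-q}).\tag{5.6}$$
By Lemma 5.1, $w(t+s)|_G\to u(t)$ as $s\searrow0$, for every positive $t\in[\alpha,\beta]$.

*Step 1: $w(\tau)$ is small in the whole of $\Omega$.* If $\tau=\beta$, then $w(\tau)|_G=u(\tau)$. Otherwise compare (5.2) with (5.5) for $t=\beta$, $s=\tau-\beta$. The difference $w(\tau)|_G-u(\tau)$ consists of the sum in (5.5) and of the integral over $(\beta,\tau)$ in (5.2). By Lemma 5.1 its norm is at most $Cb^qe^{-c_0b/2}$. With $c_1=c_0/12$ we therefore have
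$$\|w(\tau)\|_G\le e^{-3c_1b}.$$
Put $K=6C_0^2/c_1$ and apply (5.1) with
$$s=K/(2b),\qquad v=w(\tau-s),\qquad\sqrt\mu=c_1b/C_0.$$
Here $s\mu=3c_1b$. Also $\tau-s-\alpha\ge1/b$, so $\|v\|\le Cb^{2q}$ by (5.6). We obtain
$$\|w(\tau)\|\le Cb^{2q}e^{-2c_1b}\le e^{-c_1b}.\tag{5.7}$$
Since $e^{T\Delta}w(t)=w(t+T)$ and $\|w\|$ is nonincreasing, this gives (5.3) for any $c\le c_1$.

*Step 2: $w$ is small shortly after $\alpha$.* Let $\eta\in(0,1]$ be a constant to be fixed in Step 3. Now put
$$\mu=\frac{c_1b}{4\delta},\qquad m=\big\lfloor\sqrt{\eta\mu/8}\big\rfloor.$$
Since $\delta\le T$, the number $m$ is large and $b\le Cm^2/\eta$. Since $\delta\ge K/b$ and $K\ge2/c_1$, we have $4m\le c_1b/2$. Moreover, $\tau-\alpha\le2\delta$ and $\eta\mu/(2m)\ge4m$. Splitting by $\Pi_\mu$ and using (5.6) and (5.7), we find
$$\begin{aligned}\|w(\alpha+\eta/m)\|&\le e^{2\delta\mu}\|w(\tau)\|+e^{-\eta\mu/(2m)}\|w(\alpha+\eta/(2m))\|\\&\le Cb^q(m/\eta)^qe^{-4m}\le e^{-3m}.\end{aligned}\tag{5.8}$$
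The same bound holds at all later times.

*Step 3: extrapolation on $G$.* Let $t\in[\alpha,\beta]$ with $t\ge1/m$, and put $F(s)=w(t+s)|_G$. Insert the Duhamel formula for $z(t)$ into (5.5). Estimate the term containing $z_0$ by the spectral bound and the other terms by Lemma 5.1. For all $s>0$ this gives
$$\|F^{(m)}(s)\|_G\le(m+q)!\,m^{m+q}+b^qC^{m+q+1}((m+q)!)^2\le C_1^mm^{2m}.$$
The constant $C_1\ge1$ does not depend on $\eta$, because $b^q\le2^m$ once $b_0$ is large. Fix $\eta=e^{-4}/C_1$.

Let $Q$ be the Taylor polynomial of $F$ of degree $m-1$ at the point $\eta/m$. On $(0,2\eta/m]$,
$$\|F-Q\|_G\le\frac{C_1^mm^{2m}(\eta/m)^m}{m!}\le(eC_1\eta)^m=e^{-3m}.$$
By (5.8), $\|Q\|_G\le2e^{-3m}$ on $[\eta/m,2\eta/m]$. By the extremal property of Chebyshev polynomials, a real polynomial of degree at most $m-1$ bounded by $1$ on $[-1,1]$ is bounded by $6^{m-1}$ at $-3$. Apply this, after rescaling, to the scalar products of $Q$ with unit vectors. It follows that
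$$\|u(t)\|_G=\|F(0+)\|_G\le(2\cdot6^{m-1}+1)e^{-3m}\le e^{-m}.$$
For a sufficiently small $c\le c_1$ we have $b'\le m$, and (5.4) follows. □

We now iterate Lemma 5.2. The iteration has to pass through clusters of nodes to which the lemma does not apply.

**Proposition 5.1.** *Let a scheme satisfy $S_i(t_0)\to+\infty$ for some $t_0\in[0,T)$. Let $\tilde x_i\in X^{\Theta_i}$ converge weakly to $x$, with $f_{r_i}(\tilde x_i)$ bounded. Then, for every $t\in[t_0,T]$, the state $z(t)$ of $x$ vanishes on $\Omega\setminus\bar\omega$. If $p=0$, it vanishes on the whole of $\Omega$.*

**Proof.** Let $z_i,u_i$ correspond to $\tilde x_i$. Dividing $z_0$ and the controls by a constant, we may suppose that
$$\|z_0\|+\|\tilde x_i\|\le1,\qquad\|z_i(T)\|\le r_i^{-1/2}.$$
In particular $z(T)=0$. The function $s\mapsto(\Delta^qe^{s\Delta}z_i(T))|_G$ has a uniformly bounded derivative by Lemma 5.1, and tends to $u_i(T)$ as $s\searrow0$. Hence $\|u_i(T)\|_G\le Cs+Cs^{-q}r_i^{-1/2}$. Taking $s=r_i^{-1/(2q+2)}$, we get for large $i$
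$$\|u_i(T)\|_G\le e^{-b}\quad\text{with}\quad b=\frac{\log r_i}{2q+3}.\tag{5.9}$$

Fix $b_*\ge b_0$ and a large $i$. We construct successive triples $(\sigma,\tau,b)$ such that
$$\sigma\in\Theta_i,\qquad\sigma\le\tau\le\min(T,\sigma+1/b),\qquad\|u_i(\tau)\|_G\le e^{-b}\ \text{ unless }\sigma<1/b.\tag{5.10}$$
The first triple is $(T,T,b)$ with $b$ from (5.9). We stop as soon as $b<b_*$ or $\sigma\le(K+1)/b$. Otherwise consider the interval
$$J=[\sigma-(K+1)/b,\ \sigma-1/b].$$

(A) If $J$ contains a node $\sigma'$, the next triple is $(\sigma',\tau,b')$ with $b'=b/(K+2)$.

(B) If not, $J$ lies in a step $(\alpha,\beta)$ with $\sigma-1/b<\beta\le\sigma$, and Lemma 5.2 applies. The next triple is $(\sigma',\sigma',b')$, with $\sigma'=\alpha$ and $b'$ taken from that lemma.

Both moves preserve (5.10), and both satisfy
$$b'\le b/2,\qquad b\le C(\sigma-\sigma')(b')^2.\tag{5.11}$$
By the first inequality, the construction terminates.

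Suppose it terminates with $b<b_*$. List the visited nodes in increasing order as $s_0<\dots<s_n=T$, with the corresponding values $b^{(0)},\dots,b^{(n)}$. By (5.11),
$$2^{-j}\log b^{(j)}+2^{-j}\log\frac T{s_j-s_{j-1}}\le2^{1-j}\log b^{(j-1)}+2^{-j}\log(CT).$$
Summing over $j$ and using (5.9), we obtain $S_i(s_0)\le\log b_*+C$. Since $S_i(t_0)\to+\infty$ and $S_i$ is nondecreasing, $s_0<t_0$ for large $i$. If instead the construction terminates with $b\ge b_*$, the last node is at most $(K+1)/b_*$.

A move (A) passes over a length at most $(K+1)/b$. A move (B) passes over its step and an additional length at most $1/b$. Each move starts from $b\ge b_*$ and at least halves $b$. Hence, for large $i$, the steps met in the moves (B) cover $[t_0,T]$ up to a set of measure at most $3(K+1)/b_*$. On these steps (5.3) and (5.4) hold with $b\ge b_*$ and $b'\ge c\sqrt{b_*/T}$. As $b_*$ is arbitrary, $\|u_i\|_G\to0$ in measure on $(t_0,T)$. If $p=0$, also $\|e^{T\Delta}z_i'\|\to0$ in measure there.

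By (5.2), $u_i(t)\to u(t)$ weakly for each $t>0$. Thus $u=0$ on $(t_0,T)$, and $z|_G$ is a polynomial in $t$ there. Its derivatives at $T$ are $\Delta^j(z(T)|_G)=0$, so this polynomial is zero. Since $G$ is arbitrary and $z$ is continuous, the first assertion follows.

For $p=0$, the functions $e^{T\Delta}z_i'=\Delta e^{T\Delta}z_i+e^{T\Delta}\tilde x_i$ converge weakly to $e^{T\Delta}z'$ in $L^2(0,T;H)$. The limit therefore vanishes on $(t_0,T)$. Since $z(T)=0$ and $e^{T\Delta}$ is injective, $z=0$ on $[t_0,T]$. □

The forward estimate is the Lebeau–Robbiano iteration [5], run with constant controls and with the frequencies raised quadratically.

**Lemma 5.3.** *There is $C_2$ with the following property. Let $n\ge1$, $0\le s_0<\dots<s_n\le T$, $\delta_j=s_j-s_{j-1}$, and*
$$D=\sum_{j=1}^n2^{-j}\log(T/\delta_j),\qquad A\ge\max(1,D).$$
*If $\|z(s_0)\|\le\exp(-C_2e^{2A+2D})$, there is a control on $(s_0,s_n)$, constant on each $(s_{j-1},s_j)$ and of norm at most $e^{-A}$, for which*
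$$\|z(s_n)\|\le\exp(-\exp(2^nA)).$$

**Proof.** Take $C_2\ge4C_0^2/T$ large, and put
$$a_j=C_2\exp\Big(2^j\Big(A+\sum_{l=j+1}^n2^{-l}\log\frac T{\delta_l}\Big)\Big),\qquad\mu_j=\Big(\frac{a_j}{2C_0}\Big)^2.$$
Then $a_1\le C_2e^{2A+2D}$ and $a_j\ge C_2\exp(2^jA)\ge1/\delta_j$. Moreover, $a_j^2=C_2Ta_{j+1}/\delta_{j+1}$, so that $\delta_{j+1}\mu_j\ge a_{j+1}$.

We arrange by induction that $y_j=e^{\delta_j\Delta}z(s_{j-1})$ satisfies $\|y_j\|\le e^{-a_j}$. This holds for $j=1$. Let it hold for some $j<n$. A constant control $v_j$ on $(s_{j-1},s_j)$ gives
$$z(s_j)=y_j+R_jv_j,\qquad R_j=\int_0^{\delta_j}e^{s\Delta}\,ds.$$
On an eigenfunction of $-\Delta$ with eigenvalue $\lambda$, the operator $R_j$ acts by the factor $(1-e^{-\delta_j\lambda})/\lambda\ge(\lambda+1/\delta_j)^{-1}$. By duality, (1.3) says that each $y\in\Pi_\mu H$ equals $\Pi_\mu v$ for some $v\in L^2(\omega)$ with $\|v\|\le C_0e^{C_0\sqrt\mu}\|y\|$. We can thus achieve $\Pi_{\mu_j}z(s_j)=0$ with
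$$\|v_j\|\le C_0(\mu_j+a_j)e^{-a_j/2}\le e^{-a_j/3}.$$
Then $\|z(s_j)\|\le e^{-a_j}+Te^{-a_j/3}\le1$, and therefore $\|y_{j+1}\|\le e^{-\delta_{j+1}\mu_j}\le e^{-a_{j+1}}$.

Finally take $v_n=0$, so that $z(s_n)=y_n$. The norm of the control is at most $\sqrt T\exp(-C_2e^{2A}/3)\le e^{-A}$. □

For $x\in X$, let $E_ix$ be obtained by replacing $x$ by its mean value on every step of $\Theta_i$. If $|\Theta_i|\to0$, then $E_ix\to x$. Indeed, this is clear for continuous $x$, and the operators $E_i$ are orthogonal projectors.

**Proposition 5.2.** *If $|\Theta_i|\to0$ and $\{S_i(t)\}$ is bounded for some $t\in(0,T)$, then $\limsup\inf(\boldsymbol P_i)\le V(t)$.*

**Proof.** Fix $A>1+\sup_iS_i(t)$. For each $i$ choose a chain for which the expression in (2.1) is at most $A$. Then $D\le A$ and $\log\log r_i\le2^nA$; in particular $n\ge1$ for large $i$.

The control $E_ix^t$ vanishes after the node $s_0\ge t$ and converges to $x^t$. Hence its state at $s_0$ tends to zero. For large $i$ we can continue it on $(s_0,s_n)$ by Lemma 5.3, and by zero afterwards. The terminal state then has norm at most $1/r_i$, so
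$$\inf(\boldsymbol P_i)\le V(t)+e^{-2A}+1/r_i.$$
Let first $i\to\infty$ and then $A\to\infty$. □

**Proof of Theorem 3.2.** If $T^*>0$, Proposition 5.2 and the left continuity of $V$ give $\limsup\inf(\boldsymbol P_i)\le V(T^*)$.

Consider any subsequence along which the infima are bounded and $x_i$ converges weakly to some $x$. The state of $x$ satisfies $z(T^*)=0$. This is immediate if $T^*=T$, and otherwise it follows from Proposition 5.1 with $t_0\searrow T^*$.

For $T^*=0$ this contradicts $z_0\ne0$, so the infima tend to $+\infty$. For $T^*>0$ we get, along the subsequence,
$$V(T^*)\le\|x\|^2\le\liminf\|x_i\|^2,\qquad\|x_i\|^2\le\inf(\boldsymbol P_i)\le V(T^*)+o(1).$$
Hence $x=x^{T^*}$, and both $\|x_i\|^2$ and the infima tend to $V(T^*)$. The convergence of $x_i$ is therefore strong. Every subsequence has a further subsequence of this kind, which proves the theorem. □

**Proof of Theorem 3.1.** Since $r_i\to\infty$, the definition of $\inf(\boldsymbol P)$ gives, for every scheme,
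$$\liminf_{i\to\infty}\inf(\boldsymbol P_i)\ge\inf(\boldsymbol P).\tag{5.12}$$
So (c) implies (a) by Propositions 5.2 and 1.1. If (a) holds, the set $\{x\in X^{\Theta_i};\ f_{r_i}(x)\le\inf(\boldsymbol P_i)+\varepsilon/2\}$ is contained in (1.1) for large $i$. This is (b).

Assume (b). The point $x_i$ belongs to every member of $\mathscr M_X(\boldsymbol P_i)$. Hence $\{x_i\}$ is a minimizing sequence, and $x_i\to x^T$. If $|\Theta_i|$ did not tend to zero, one fixed interval would lie in a step of infinitely many $\Theta_i$. Then $x^T$ would be a polynomial on it, contrary to Proposition 1.1. Thus $|\Theta_i|\to0$.

Statement (b) gives no immediate bound on the infima, so we first reduce the penalty. The function $r\mapsto\inf(\boldsymbol P_r^{\Theta_i})$ is continuous and nondecreasing on $[0,+\infty)$, and vanishes at $0$. Let $r_i'$ be the largest $r\le r_i$ at which it does not exceed $V(T)+1$. For each fixed $r$ we have $f_r(E_ix^T)\to V(T)$, so $r_i'\to\infty$.

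Let $x_i'$ be the minimizer for $(\Theta_i,r_i')$. Comparing the optimality inequalities for $x_i$ and $x_i'$ gives $\|x_i'\|\le\|x_i\|$. Also $g(x_i')\to0$. Hence $\{x_i'\}$ is a minimizing sequence too, and $x_i'\to x^T$.

Suppose that $S(\Theta_i,r_i';t_0)$ is unbounded for some $t_0<T$. Apply Proposition 5.1 to a subsequence. For $t\ge t_0$ the state of $x^T$ vanishes on $\Omega\setminus\bar\omega$, and on $\Omega$ if $p=0$. By analyticity this holds for all $t>0$, and by continuity for $t=0$. This contradicts (1.2).

Consequently $\{(\Theta_i,r_i')\}$ satisfies (c), and its infima tend to $V(T)$. By the definition of $r_i'$, this forces $r_i'=r_i$ for large $i$. So the original scheme satisfies (c). □

**Proof of Theorem 4.1.** (i) By Theorem 3.1 and (2.2), at least $L(r_i)-C$ steps lie in $[T/2,T]$, with $C$ independent of $i$. Since $|\Theta_i|\to0$, the number of the remaining steps tends to infinity.

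(ii) Put
$$e(k)=\inf\{k-L(r);\ r\ge3,\ L(r)+\psi(r)\le k\}.$$
Then $e(k)\to+\infty$. Indeed, either $L(r)\le k/2$, or $r$ is large and $k-L(r)\ge\psi(r)$.

Start from $\Theta^1=\{0,T\}$ and add one node at a time. As a rule, add the next of the points $T(1-2^{-j})$, $j\ge1$. At infinitely many exceptional stages, add instead the next member of a dense sequence disjoint from these points. Make the exceptional stages so sparse that, for large $k$, the set $\Theta^k$ contains at most $e(k)-1$ exceptional nodes. Then $|\Theta^k|\to0$.

If $k\ge L(r)+\psi(r)$ is large, $\Theta^k$ contains the first $J$ points $T(1-2^{-j})$, where $J\ge k-e(k)\ge L(r)$. Given $t<T$, fix $j_0$ with $T(1-2^{-j_0})\ge t$. For large $r$, the chain $s_j=T(1-2^{-j_0-j})$, $0\le j\le J-j_0$, gives
$$S(\Theta^k,r;t)\le2^{j_0}+\sum_{j\ge1}2^{-j}(j_0+j)\log2.$$
Hence (c) holds. □

**Proof of Theorem 4.2.** Here the constants may depend also on $\Theta$ and $z_0$. Let $0=s_0<\dots<s_k=T$ be the nodes.

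For the upper estimate take $A=2^{-k}\log\log r$ and $\Lambda=\|z_0\|\exp(C_2e^{2A+2D})$. For large $r$, apply Lemma 5.3 to $z_0/\Lambda$ and multiply the control by $\Lambda$. This gives $\inf(\boldsymbol P_r^\Theta)\le\Lambda^2(1+1/r)$. The estimate follows because $e^{2A}=(\log r)^{2^{1-k}}$.

For the lower estimate, divide $z_0$ and the minimizer by $\Lambda=\|z_0\|+\inf(\boldsymbol P_r^\Theta)^{1/2}$. As in (5.9), $\|u(T)\|_G\le e^{-b_k}$ with $b_k=\frac15\log r$. For large $r$, Lemma 5.2 applies successively with $\alpha=s_{j-1}$ and $\beta=\tau=s_j$, for $j=k,\dots,1$, and with $b_{j-1}=c\sqrt{b_j/(s_j-s_{j-1})}$ for $j\ge2$. All of $b_1,\dots,b_k$ are at least $c'(\log r)^{2^{1-k}}$ for some $c'>0$. Integrating (5.3) over $(0,T)$, we obtain
$$\|e^{T\Delta}z_0\|/\Lambda\le r^{-1/2}+T\exp\big(-cc'(\log r)^{2^{1-k}}\big).$$
Since $e^{T\Delta}z_0\ne0$, the lower estimate follows. □

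**Proof of Theorem 4.3.** Let the sum (4.1) equal $D_\infty<+\infty$. Use the zero control on $(0,s_0)$, and apply Lemma 5.3 with $A=\max(1,D_\infty)$ to a fixed small multiple of $z_0$. After rescaling, we get for $n\to\infty$ a bounded sequence in $X^\Theta$ along which $g\to0$. Any weak cluster point satisfies $g(x)=0$.

Conversely, let $x\in X^\Theta$ and $g(x)=0$. If $S(\Theta,r;0)$ tended to infinity with $r$, Proposition 5.1 with $\tilde x_i=x$ and $t_0=0$ would contradict (1.2). By monotonicity, there is $M$ with $S(\Theta,r;0)<M$ for all $r$. Hence $\Theta$ contains arbitrarily long chains with
$$\sum_{j}2^{-j}\log\frac T{s_j-s_{j-1}}\le M.$$
In each of them $s_j-s_{j-1}\ge T\exp(-2^jM)$. As $\Theta$ is compact, a diagonal argument yields a strictly increasing infinite sequence in $\Theta$. All partial sums in (4.1) for this sequence are at most $M$. □

## 6. CONCLUDING REMARKS AND EXAMPLES

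**Example 6.1.** Let $\theta>1$, and let $\Theta$ consist of $0$, $T$ and the points $t_j=T(1-\exp(-\theta^j))$, $j\ge0$. Zero can be reached by a control from $X^\Theta$ if and only if $\theta<2$. Indeed, for $\theta<2$ the sequence $\{t_j\}$ satisfies (4.1). On the other hand, every increasing sequence in $\Theta$ has $s_j-s_{j-1}\le T\exp(-\theta^{j-2})$ for $j\ge2$, so (4.1) fails for $\theta\ge2$.

If $\theta<2$, $\Theta_i\supset\Theta$ and $|\Theta_i|\to0$, then (c) holds for any $r_i\to\infty$, because every tail of $\{t_j\}$ satisfies (4.1). With these infinite sets of nodes the convergence is thus unconditional, as in [9; Theorem 4.4], although there is no Slater point.

**Remark 6.1.** The restrictions on $\omega$ and $z_0$ cannot be omitted from Theorem 4.3. If $\omega=\Omega$, the constant control $\Delta(I-e^{T\Delta})^{-1}e^{T\Delta}z_0$ reaches zero. If $p\ge1$ and $z_0\in C_0^\infty(\omega)$, the state $z(t)=(1-t/T)z_0$ is produced by a control that is affine in $t$.

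**Remark 6.2.** Replacing $X^\Theta$ by a subset, for instance by finite elements in space, can only increase the infimum. In view of (5.12), condition (c) and the bound of Theorem 4.1(i) remain necessary for convergence of the infima under any such restriction. We make no assertion about schemes that also approximate the state equation.

**Remark 6.3.** The results are asymptotic, and $L(r)<3$ even for $r=10^{1000}$. For this problem, then, a stability condition is indispensable for every sequence of finite time partitions, yet for suitable partitions it is far weaker than any condition of the power type.

## References

[1] *F. Boyer:* On the penalised HUM approach and its applications to the numerical approximation of null-controls for parabolic problems. ESAIM Proc. 41 (2013), 15–58.

[2] *F. Boyer, F. Hubert, J. Le Rousseau:* Uniform controllability properties for space/time-discretized parabolic equations. Numer. Math. 118 (2011), 601–661.

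[3] *N. Burq, I. Moyano:* Propagation of smallness and control for heat equations. J. Eur. Math. Soc. 25 (2023), 1349–1377.

[4] *Y. Kannai:* Off diagonal short time asymptotics for fundamental solutions of diffusion equations. Comm. Partial Differential Equations 2 (1977), 781–830.

[5] *G. Lebeau, L. Robbiano:* Contrôle exact de l'équation de la chaleur. Comm. Partial Differential Equations 20 (1995), 335–356.

[6] *G. Lebeau, E. Zuazua:* Null-controllability of a system of linear thermoelasticity. Arch. Rational Mech. Anal. 141 (1998), 297–329.

[7] *Q. Lü, Y. Wang:* From continuous to fully discrete Carleman estimates: A transfer principle for parabolic schemes. arXiv:2610.02983 (2026).

[8] *K. D. Phung, G. Wang, Y. Xu:* Impulse output rapid stabilization for heat equations. J. Differential Equations 263 (2017), 5012–5041.

[9] *T. Roubíček:* Constrained optimization: A general tolerance approach. Aplikace matematiky 35 (1990), 99–128.

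[10] *T. Roubíček:* A note on an interaction between penalization and discretization. In: Modelling and Inverse Problems of Control for Distributed Parameter Systems (A. Kurzhanski, I. Lasiecka, eds.). Springer, Berlin, 1991, 145–150.

[11] *G. Wang, D. Yang, Y. Zhang:* Time optimal sampled-data controls for the heat equation. C. R. Math. Acad. Sci. Paris 355 (2017), 1252–1290.
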